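# Comparing data augmentation algorithms through Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract:** A popular rule for choosing between two data augmentation (DA) algorithms, borrowed from the EM algorithm, is to prefer the one whose latent data carry less Fisher information. We prove finite-sample, dimension-free forms of this rule for smooth targets on convex subsets of $\mathbb R^d$ and latent distributions that are continuously differentiable in quadratic mean. If the observed information is positive definite everywhere, the DA rate is at most the supremum of EM's fraction of missing information. If the target is log-concave and the parameter is the natural parameter of an exponential family for the latent data, then Fisher information determines every integrated autocorrelation time to within one. Any augmentation with uniformly less information then has autocorrelation times that are larger by at most two. Under large-sample conditions that exclude secondary stationary points, and with $d=o(n)$, the DA and EM rates differ by $o(1)$. The upper bounds extend to the Haar PX-DA algorithm, and we apply them to regression with Laplace errors.

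**MSC 2020 subject classifications:** Primary 60J22; secondary 62F15.

**Keywords and phrases:** Data augmentation algorithm, EM algorithm, Fisher information, central limit theorem, convergence rate, operator norm.

## 1. Introduction

Let $f_X=e^{-V}$ be a density on an open convex set $\mathsf X\subseteq\mathbb R^d$, typically a posterior, that cannot be sampled directly. A data augmentation (DA) algorithm (Tanner and Wong, 1987) introduces a latent variable $Y$ and runs the Markov chain with transition density

$$k(x'\,|\,x)=\int_{\mathsf Y}f_{X|Y}(x'\,|\,y)\,f_{Y|X}(y\,|\,x)\,\mu(dy).$$

Its convergence rate is the norm of the associated Markov operator $K$. A target usually admits several latent variables, and one would like to know which is best.

Choi and Hobert (2016) (hereafter, C&H) give one answer. Their conditions amount to saying that a second latent variable $\tilde Y$ can be generated from $Y$ by a Markov kernel that does not involve $x$. The chain based on $\tilde Y$ is then at least as good in both operator norm and asymptotic variance. Such a kernel often does not exist, and their bound is relative, so it does not reveal how fast either chain is.

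In practice a different rule is used. Let $O(x)=\nabla^2V(x)$ be the observed information. Let $I(x)$ be the Fisher information of the family $f_{Y|X}(\cdot\,|\,x)$, known as the missing information. The fraction of missing information is

$$\rho(x)=\lambda_{\max}\big[\{O(x)+I(x)\}^{-1}I(x)\big], \tag{1.1}$$

and its value at the mode is the convergence rate of the EM algorithm (Dempster et al., 1977). The *EM criterion* of van Dyk and Meng (2001) selects the augmentation with the smaller information. It is easy to apply, but its usual justification is a normal approximation, under which the EM and DA rates agree (Sahu and Roberts, 1999). Such an approximation does not control $\|K\|$, which is a squared maximal correlation over all functions (Liu et al., 1994).

This paper puts the EM criterion on a rigorous footing. Suppose that $V$ is smooth and that the latent distributions are continuously differentiable in quadratic mean. The latent space is otherwise arbitrary and may be discrete. We prove three results.

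First, if $O(x)$ is positive definite for all $x$, then

$$\|K\|\le\sup_x\rho(x). \tag{1.2}$$

No convexity of the joint density is needed (Theorem 3.1).

Second, suppose that $f_X$ is log-concave and that $Y$ follows an exponential family with natural parameter $x$. Let $\tilde Y$ be any other latent variable. If $\tilde I(x)\preceq I(x)$ for all $x$, then the asymptotic variances of every square-integrable $g$ satisfy

$$\sigma_g^2(\tilde K)\le\sigma_g^2(K)+2\operatorname{Var}g. \tag{1.3}$$

The information ordering is also necessary if (1.3) is to hold for all log-concave targets and all numbers of replicates of the latent data (Theorem 2.2). An additive term cannot be avoided, nor can some condition on $Y$.

Third, consider $n$ observations and $d=o(n)$ parameters. Under conditions that include a nondegenerate mode $\hat x$ and the absence of other stationary points, $\|K\|-\rho(\hat x)\to0$. We also find the limiting asymptotic covariance matrix of the ergodic average of $x$ (Theorem 3.2).

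The upper bounds carry over to the Haar PX-DA algorithm of Liu and Wu (1999), with a smaller matrix in place of $I$. For regression with Laplace errors and $p=o(n)$ coefficients, we show that the PX-DA algorithm of C&H needs at least $21/5-o(1)$ times as many iterations as Haar PX-DA to estimate the mean of a standardized log scale. The ratio that C&H observed in a simulation, for the squared scale, was 4.35.

The closest earlier results concern particular latent variables. For $Y=X+{}$Gaussian noise, Chen et al. (2022) bound the DA rate using the Poincaré constant of the target, and Klartag and Ordentlich (2025) give two-sided bounds for log-concave targets. Gu et al. (2026) obtain an upper bound for a class of exponential families. Theorem 2.1 extends this line of work to arbitrary regular augmentations and to asymptotic variances.

Other general bounds require joint strong log-concavity (Ascolani et al., 2024) or depend on the dimension (Goyal et al., 2025). The preprint arXiv:2612.42881 also transfers Poincaré inequalities from diffusions to Markov chains. The large-sample results of Kamatani (2014) and Ascolani and Zanella (2024) concern fixed $d$ and good starting distributions, and do not identify the limit of $\|K\|$. For probit regression, bounds are given by Qin and Hobert (2019) and Ascolani and Zanella (2025).

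Our main tools are the Cramér–Rao and Brascamp–Lieb inequalities. Bounding the gradient of a conditional mean by a conditional variance is a familiar step in two-scale criteria for functional inequalities (e.g., Lelièvre, 2009).

We prove the comparison theorem in Section 2, relate the DA and EM rates in Section 3, and treat Haar PX-DA in Section 4.

## 2. A comparison theorem based on information

### 2.1. Markov chain background

Throughout, $V$ is infinitely differentiable on $\mathsf X$, $\pi$ is the distribution with density $e^{-V}$, and $\mu$ is a $\sigma$-finite measure on a standard Borel space $\mathsf Y$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L_0^2(\pi)$ for its mean-zero subspace. For matrices and operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

Let $Pg=\mathrm E\{g(X)\,|\,Y\}$, with adjoint $P^*h=\mathrm E\{h(Y)\,|\,X\}$. The DA operator is $K=P^*P$, acting on $L_0^2(\pi)$. For $g\in L_0^2(\pi)$, put

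$$S(g)=\sum_{m\ge1}\langle g,K^mg\rangle\in[0,\infty],\qquad \sigma_g^2(K)=\|g\|^2+2S(g).$$

Functions with nonzero mean are centered first. For an ergodic chain, $\sigma_g^2$ is the variance in the central limit theorem whenever it is finite (Kipnis and Varadhan, 1986). The integrated autocorrelation time of $g$ is $\sigma_g^2/\|g\|^2$, and the relaxation time is

$$t(K)=\frac1{1-\|K\|}=1+\sup_{\|g\|=1}S(g).$$

If $B$ is self-adjoint and $0\preceq B\preceq\mathrm{Id}$, the spectral theorem gives

$$\sum_{m\ge0}\langle g,B^mg\rangle=\sup_u\big\{2\langle g,u\rangle-\langle u,(\mathrm{Id}-B)u\rangle\big\}.$$

Apply this first to $P^*P$ and $g$, and then to $PP^*$ and $Pg$. We obtain

$$\|g\|^2+S(g)=\sup_u\big[2\langle g,u\rangle-\mathrm E\operatorname{Var}\{u(X)\,|\,Y\}\big], \tag{2.1}$$

$$S(g)=\sup_h\big[2\langle g,P^*h\rangle-\mathrm E\operatorname{Var}\{h(Y)\,|\,X\}\big]. \tag{2.2}$$

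Both brackets are $L^2$-continuous and unchanged by adding constants, so the suprema may be taken over bounded functions. Maximizing (2.2) over $\|g\|=1$ gives

$$t(K)-1=\sup_h\frac{\operatorname{Var}\mathrm E\{h(Y)\,|\,X\}}{\mathrm E\operatorname{Var}\{h(Y)\,|\,X\}}. \tag{2.3}$$

### 2.2. The main result

We call the family $p_x=f_{Y|X}(\cdot\,|\,x)$ a *scheme*. It is *regular* if $x\mapsto\sqrt{p_x}$ is continuously differentiable as a map into $L^2(\mu)$. Its score is $s=2\nabla\sqrt{p_x}/\sqrt{p_x}$, and $I(x)=\operatorname{Var}(s\,|\,x)$ is continuous.

Let $\mathcal C$ be the class of bounded, continuously differentiable functions on $\mathsf X$. If the scheme is regular and $h$ is bounded, then $u(x)=\int h\,p_x\,d\mu$ belongs to $\mathcal C$, and

$$a^T\nabla u(x)=\operatorname{Cov}(h,\,a^Ts\,|\,x),\qquad a\in\mathbb R^d. \tag{2.4}$$

This yields the Cramér–Rao inequality, which is the case $J=I$ of

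$$\{a^T\nabla u(x)\}^2\le\operatorname{Var}(h\,|\,x)\;a^TJ(x)a\qquad\text{for all }a\text{ and }x. \tag{2.5}$$

We call a measurable, positive semidefinite matrix function $J$ an *information bound* if, for every bounded $h$, we have $u\in\mathcal C$ and (2.5) holds.

For any measurable positive semidefinite $J$, and $g\in L_0^2(\pi)$, define

$$\mathcal E_J(u)=\int\sup_a\{2a^T\nabla u-a^TJa\}\,d\pi,\qquad D_J(g)=\sup_{u\in\mathcal C}\{2\langle g,u\rangle-\mathcal E_J(u)\}.$$

When $J$ is invertible, $\mathcal E_J(u)=\int\nabla u^TJ^{-1}\nabla u\,d\pi$. The number $C(J)=\sup_{\|g\|=1}D_J(g)$ is the best constant in the Poincaré inequality $\operatorname{Var}_\pi u\le C\,\mathcal E_J(u)$ on $\mathcal C$. These quantities depend only on $\pi$ and $J$. Rescaling $u$ shows that, for $c>0$,

$$J'\preceq cJ\quad\Longrightarrow\quad D_{J'}\le cD_J. \tag{2.6}$$

We use the following inequality of Brascamp and Lieb (1976); see Bobkov and Ledoux (2000) for convex domains. If $e^{-W}$ is a probability density on $\mathsf X$, and $W$ is $C^2$ with positive definite Hessian, then

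$$\operatorname{Var}_{e^{-W}}(u)\le\int\nabla u^T(\nabla^2W)^{-1}\nabla u\;e^{-W}dx,\qquad u\in\mathcal C. \tag{2.7}$$

We say that the augmentation has *log-concave conditionals* if two conditions hold. For almost every $y$, the function $-\log f_{X|Y}(\cdot\,|\,y)$ is $C^2$ on $\mathsf X$ with positive definite Hessian $H(x,y)$. Also, $\mathrm E\{H(x,Y)^{-1}\,|\,x\}$ is finite for every $x$. In that case, let

$$\bar H(x)=\big[\mathrm E\{H(x,Y)^{-1}\,|\,x\}\big]^{-1}$$

be the harmonic mean of the complete-data information.

**Theorem 2.1.** *Let $g\in L_0^2(\pi)$.*

*(a) If $J$ is an information bound, then $\sigma_g^2(K)\le2D_J(g)+\|g\|^2$ and $t(K)\le1+C(J)$.*

*(b) If the augmentation has log-concave conditionals, then $\sigma_g^2(K)\ge2D_{\bar H}(g)-\|g\|^2$ and $t(K)\ge C(\bar H)$.*

*(c) In the setting of (b), let $\tilde K$ be a second DA operator for $\pi$ with an information bound $\tilde J\preceq c\bar H$, where $c>0$. Then*

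$$\sigma_g^2(\tilde K)\le c\,\sigma_g^2(K)+(1+c)\|g\|^2,\qquad t(\tilde K)\le1+c\,t(K).$$

*Proof.* (a) Let $h$ be bounded and $u=P^*h$. By (2.5), $2a^T\nabla u-a^TJa\le\operatorname{Var}(h\,|\,x)$ for every $a$. Hence $\mathcal E_J(u)\le\mathrm E\operatorname{Var}(h\,|\,X)$. The bracket in (2.2) is therefore at most $D_J(g)$, so $S(g)\le D_J(g)$.

(b) For $u\in\mathcal C$, apply (2.7) to $f_{X|Y}(\cdot\,|\,y)$ and average over $y$:

$$\mathrm E\operatorname{Var}(u\,|\,Y)\le\mathrm E\{\nabla u(X)^TH(X,Y)^{-1}\nabla u(X)\}=\mathcal E_{\bar H}(u).$$

Then (2.1) gives $\|g\|^2+S(g)\ge D_{\bar H}(g)$.

(c) By these two bounds and (2.6), $\tilde S(g)\le D_{\tilde J}(g)\le c\{\|g\|^2+S(g)\}$.

In each part, the claim about relaxation times follows by maximizing over $\|g\|=1$. □

Call a scheme *natural* if $p_x(y)=\exp\{x^T\zeta(y)-\Lambda(x)\}$ for a statistic $\zeta$, with $\nabla^2\Lambda$ positive definite. Albert and Chib's (1993) scheme with a full-rank design is an example. Natural schemes are regular, with $I=\nabla^2\Lambda$. Let $K_m$ denote the DA operator whose latent variable consists of $m$ conditionally independent copies of $Y$.

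**Theorem 2.2.** *Let the scheme for $Y$ be natural. If $\pi$ is log-concave, then for every $g\in L_0^2(\pi)$,*

$$2D_I(g)-\|g\|^2\le\sigma_g^2(K)\le2D_I(g)+\|g\|^2,\qquad C(I)\le t(K)\le1+C(I). \tag{2.8}$$

*Moreover, for any regular scheme for $\tilde Y$, the following are equivalent. In (ii) and (iii), $m$ ranges over the positive integers and $\pi$ over the smooth log-concave densities on open convex subsets of $\mathsf X$.*

*(i) $\tilde I(x)\preceq I(x)$ for all $x\in\mathsf X$.*

*(ii) $\sigma_g^2(\tilde K_m)\le\sigma_g^2(K_m)+2\|g\|^2$ for all $m$, $\pi$ and $g\in L_0^2(\pi)$.*

*(iii) $t(\tilde K_m)\le t(K_m)+1$ for all $m$ and $\pi$.*

*Proof.* Here $H(x,y)=O(x)+I(x)$ does not depend on $y$, and $O\succeq0$. So $\bar H\succeq I$, and (2.8) follows from Theorem 2.1 and (2.6). The replicated schemes have informations $mI$ and $m\tilde I$, and the first is natural. Thus (i) implies (ii), by Theorem 2.1(c) with $c=1$. Maximizing over $g$ shows that (ii) implies (iii).

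Suppose now that $a^T\tilde I(x_0)a>a^TI(x_0)a$ for some $a$ and $x_0$. Let $h$ be the score $a^T\tilde s(x_0,\cdot)$, truncated at a high level, and let $u(x)=\mathrm E\{h(\tilde Y)\,|\,x\}$. As the level increases, both $a^T\nabla u(x_0)$ and $\operatorname{Var}(h\,|\,x_0)$ tend to $a^T\tilde I(x_0)a$. We can therefore fix $h$, and then $\Sigma=aa^T+\eta\,\mathrm{Id}$ with $\eta>0$ small, so that

$$\frac{\nabla u(x_0)^T\Sigma\,\nabla u(x_0)}{\operatorname{Var}(h\,|\,x_0)}>\lambda_{\max}\{\Sigma I(x_0)\}. \tag{2.9}$$

Let $\pi$ be $N(x_0,\epsilon^2\Sigma)$ restricted to the open ball of radius $\sqrt\epsilon$ about $x_0$. Put $\alpha=\operatorname{Var}_\pi u/\mathrm E\operatorname{Var}(h\,|\,X)$. As $\epsilon\to0$, $\alpha/\epsilon^2$ tends to the left side of (2.9). By (2.6) and (2.7), $C(I)/\epsilon^2$ is at most the supremum of $\lambda_{\max}\{\Sigma I(x)\}$ over the ball, which tends to the right side. Fix $\epsilon$ with $\alpha>C(I)$.

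Using $\sum_{j=1}^mh(\tilde Y_j)$ in (2.3) gives $t(\tilde K_m)\ge1+m\alpha$, whereas $t(K_m)\le1+mC(I)$. So (iii) fails for large $m$. □

In the setting of (2.8), then, $\|K\|<1$ if and only if $C(I)<\infty$, and $\sigma_g^2<\infty$ if and only if $D_I(g)<\infty$.

*Remark 2.1.* Theorem 2.1 also gives two-sided bounds for normal scale mixtures, whose targets may be multimodal. Suppose that the complete-data density is proportional, as a function of $x$, to

$$\exp\Big(-\tfrac12x^TQx+w^Tx-\tfrac12\sum_iy_i\psi_i^2\Big),\qquad\psi_i=b_i^Tx-c_i,$$

where $Q\succeq0$, the $b_i$ span $\mathbb R^d$, and the $Y_i>0$ are conditionally independent. Then $I=\sum_i\psi_i^2\operatorname{Var}(Y_i\,|\,x)\,b_ib_i^T$. The quantity

$$a^TH^{-1}a=\min\Big\{|\xi|^2+\sum_iz_i^2/y_i:\ Q^{1/2}\xi+\sum_iz_ib_i=a\Big\}$$

is concave in $(1/y_i)_i$, so Jensen's inequality gives $\bar H\succeq\sum_ib_ib_i^T/\mathrm E(Y_i^{-1}\,|\,x)$. Hence $I\preceq\kappa\bar H$, where

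$$\kappa=\sup_{i,x}\psi_i^2\operatorname{Var}(Y_i\,|\,x)\,\mathrm E(Y_i^{-1}\,|\,x).$$

For a regular scheme with $\kappa<\infty$, we get $C(I)/\kappa\le t(K)\le1+C(I)$. For Student errors with known scale and $\nu>1$ degrees of freedom, $Y_i\,|\,x$ is gamma with shape $(\nu+1)/2$ and rate $(\nu+\psi_i^2)/2$. So $\kappa\le2(\nu+1)/(\nu-1)$, whatever the design and data.

### 2.3. Three toy examples

In C&H's two-level normal model with variance ratio $D$, the observed information is $1/(1+D)$. The missing information is $D/(1+D)$ for the non-centered scheme and $1/\{D(1+D)\}$ for the centered scheme. So (1.2) gives the bounds $D/(1+D)$ and $1/(1+D)$, which are the exact rates.

Next, let $\pi=N(0,1)$, $Y\,|\,x\sim N(x,1)$ and $\tilde Y\,|\,x\sim\text{Poisson}(x^2/4)$. Both schemes have information 1 at every $x\ne0$. Since $u'(0)=0$ under the Poisson scheme, $\tilde J=1$ is an information bound for it on all of $\mathbb R$. For $g(x)=x^2-1$, conjugacy gives $Kg=g/4$ and $\tilde Kg=g/3$. The integrated autocorrelation times are $5/3$ and $2$. Thus Theorem 2.1(c) would be false without an additive term. It applies here with $c=1$, although the conclusion of C&H's theorem, and hence its hypothesis, fails.

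Finally, keep $\pi=N(0,1)$ and let $Y$ be a draw from $N(x,1/m)$ that is erased with probability $1/2$. Its information is $m/2$, yet $t(K)\le2$. The scheme $\tilde Y\,|\,x\sim N(x,2/m)$ has the same information, but $t(\tilde K)=1+m/2$. So the EM criterion can err by an unbounded factor if nothing is assumed about $Y$. The harmonic mean detects this, since $\bar H<2$.

## 3. Relating the DA rate to the EM rate

### 3.1. Finite samples

We begin with a standard duality argument (see, e.g., Cordero-Erausquin et al., 2004). Write $L\phi=\Delta\phi-\nabla V^T\nabla\phi$. A *cutoff sequence* consists of functions $\chi_k\in C_c^\infty(\mathbb R^d)$ with values in $[0,1]$, equal to 1 on $\{|x|\le k\}$, and with $\sup|\nabla\chi_k|\to0$.

**Lemma 3.1.** *Let $\mathsf X=\mathbb R^d$. Suppose that, for every $\phi\in C_c^\infty(\mathbb R^d)$,*

$$\int\nabla\phi^TJ\nabla\phi\,d\pi\le\theta\int\Big(\sum_i|\nabla\partial_i\phi|^2+\nabla\phi^TO\nabla\phi\Big)d\pi. \tag{3.1}$$

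*Then $C(J)\le\theta$.*

*Proof.* Let $g=-L\phi$. Integration by parts and the identity $\nabla L\phi=L\nabla\phi-O\nabla\phi$ show that the integral on the right of (3.1) equals $\|g\|^2$. For $u\in\mathcal C$, we have $\langle g,u\rangle=\int\nabla\phi^T\nabla u\,d\pi$. Taking $a=\nabla\phi$ in the definition of $\mathcal E_J$ gives

$$D_J(g)\le\int\nabla\phi^TJ\nabla\phi\,d\pi\le\theta\|g\|^2.$$

Since $D_J$ is lower semicontinuous, it remains to show that such $g$ are dense in $L_0^2(\pi)$. If $w\in L^2(\pi)$ is orthogonal to all of them, then $w$ is smooth and $Lw=0$, by elliptic regularity. Hence $\int|\nabla(\chi_kw)|^2d\pi=\int w^2|\nabla\chi_k|^2d\pi\to0$, so $w$ is constant. □

**Theorem 3.1.** *Suppose that $O(x)$ is positive definite for all $x$. Let $J$ be an information bound, and define $\rho$ by (1.1) with $J$ in place of $I$.*

*(a) $\|K\|\le\sup_x\rho(x)$.*

*(b) Suppose also that $\mathsf X=\mathbb R^d$, $O\succeq\lambda\,\mathrm{Id}$ and $J\preceq b\lambda\,\mathrm{Id}$, where $\lambda,b>0$. If $r,\epsilon\in(0,1)$ and $\pi\{x:\rho(x)>r\}\le\epsilon$, then*

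$$t(K)\le\frac1{1-r}+\frac{2b}{\log(1/\epsilon)}.$$

*Proof.* For $r\in(0,1)$, the inequality $\rho(x)\le r$ is equivalent to $J(x)\preceq\frac r{1-r}O(x)$.

(a) If this holds everywhere, then $C(J)\le r/(1-r)$ by (2.6) and (2.7). Theorem 2.1(a) gives $\|K\|\le r$.

(b) Let $B=\{\rho>r\}$ and $q=\log(1/\epsilon)$, so that $\int e^{q1_B}d\pi\le2$. Since $O\succeq\lambda\,\mathrm{Id}$, the logarithmic Sobolev inequality $\operatorname{Ent}_\pi(\xi^2)\le(2/\lambda)\int|\nabla\xi|^2d\pi$ holds for $\xi\in C_c^\infty$ (Bakry et al., 2014). By the variational formula for entropy,

$$q\int_B\xi^2d\pi\le\operatorname{Ent}_\pi(\xi^2)+(\log2)\int\xi^2d\pi\le\frac2\lambda\int(|\nabla\xi|^2+\lambda\xi^2)\,d\pi.$$

Sum this over $\xi=\partial_i\phi$. Use $J\preceq b\lambda\,\mathrm{Id}$ on $B$ and $J\preceq\frac r{1-r}O$ off $B$. We obtain (3.1) with $\theta=r/(1-r)+2b/q$, and Theorem 2.1(a) finishes the proof. □

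A lower bound comes from an exact formula for the autocovariances of $\nabla V$. For a regular scheme, define

$$e(a)=\inf_{h\text{ bounded}}\mathrm E\operatorname{Var}\{a^Ts(X,Y)-h(Y)\,|\,X\}.$$

This measures how far the score is from a function of $y$ plus a function of $x$.

**Proposition 3.1.** *Let $\mathsf X=\mathbb R^d$ and let the scheme be regular. Assume that $\bar I=\int I\,d\pi$ and $\bar O=\int\nabla V\nabla V^Td\pi$ are finite. Then*

$$S(a^T\nabla V)=a^T\bar Ia-e(a). \tag{3.2}$$

*If the scheme is natural, then $e(a)=0$ and $\|K\|\ge\lambda_{\max}\{(\bar O+\bar I)^{-1}\bar I\}$.*

*Proof.* Let $U=a^T\nabla V$, let $h$ be bounded, and put $u=P^*h$. By (2.4), $a^T\nabla u$ is integrable. Integration by parts against a cutoff sequence gives $\langle U,u\rangle=\int a^T\nabla u\,d\pi$. In particular, $U$ has mean zero. By (2.4), the bracket in (2.2) equals

$$2\,\mathrm E\operatorname{Cov}(h,a^Ts\,|\,X)-\mathrm E\operatorname{Var}(h\,|\,X)=a^T\bar Ia-\mathrm E\operatorname{Var}(a^Ts-h\,|\,X).$$

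Maximizing over $h$ proves (3.2).

For a natural scheme, $s=\zeta(Y)-\nabla\Lambda(X)$. Let $h_M$ be $a^T\zeta$ truncated at $\pm M$. Then $\operatorname{Var}(a^T\zeta-h_M\,|\,x)$ tends to zero. It is at most $a^TI(x)a$, because $a^T\zeta-h_M$ is a 1-Lipschitz function of $a^T\zeta$. So $e(a)=0$ by dominated convergence. Finally, $t(K)-1\ge S(U)/\|U\|^2=a^T\bar Ia/a^T\bar Oa$ for every $a\ne0$. □

When $O$ is integrable, the same integration by parts gives $\bar O=\int O\,d\pi$. So for a natural scheme satisfying both sets of assumptions, the DA rate lies between the EM rate computed from averaged informations and the worst-case EM rate.

### 3.2. Large samples

Consider a sequence of targets $e^{-nv_n}$ on $\mathbb R^{d_n}$, with modes $\hat x_n$, and regular schemes with informations $nj_n$. Put

$$\hat O_n=\nabla^2v_n(\hat x_n),\qquad\hat I_n=j_n(\hat x_n),\qquad\rho_n=\lambda_{\max}\{(\hat O_n+\hat I_n)^{-1}\hat I_n\}.$$

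Thus $\rho_n$ is the EM rate. In the following conditions, $c_0,C_0>0$ do not depend on $n$.

- **(A1)** $\|\nabla^2v_n(x)\|+\|j_n(x)\|\le C_0\{1+|\nabla v_n(x)|\}$ for all $x$.
- **(A2)** $\hat O_n\succeq c_0\,\mathrm{Id}$, and
$$\lim_{\delta\to0}\limsup_n\sup_{|x-\hat x_n|\le\delta}\big\{\|\nabla^2v_n(x)-\hat O_n\|+\|j_n(x)-\hat I_n\|\big\}=0.$$
- **(A3)** For each $\delta>0$, $\liminf_n\inf_{|x-\hat x_n|\ge\delta}|\nabla v_n(x)|>0$.
- **(A4)** $\sup_{|a|=1}e_n(a)=o(n)$.

Convexity is not assumed. For natural schemes, (A4) is automatic by Proposition 3.1.

**Theorem 3.2.** *Suppose that $d_n/n\to0$ and that (A1)–(A3) hold. Then $\|K_n\|\le\rho_n+o(1)$, where $K_n$ is the $n$th DA operator. If (A4) also holds, then $\|K_n\|=\rho_n+o(1)$ and, uniformly over unit vectors $w$,*

$$n\,\sigma^2_{w^Tx}(K_n)=w^T\big(\hat O_n^{-1}+2\,\hat O_n^{-1}\hat I_n\hat O_n^{-1}\big)w+o(1). \tag{3.3}$$

*Proof.* We drop the subscript $n$ where convenient, and write $V=nv$. For $\xi\in C_c^\infty$ and $\eta\in(0,1)$, expanding $\int|\nabla\xi-\eta\xi\nabla V|^2d\pi\ge0$ and integrating by parts gives

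$$\int|\nabla\xi|^2d\pi\ge\int\xi^2\,\eta\{(1-\eta)|\nabla V|^2-\Delta V\}\,d\pi. \tag{3.4}$$

Adding such a term to the Hessian is the device behind the generalized Brascamp–Lieb inequalities of Arnaudon et al. (2018). By (A1),

$$\|\nabla^2v\|+\|j\|\le2C_0(1+|\nabla v|^2),\qquad\Delta v\le2C_0d\,(1+|\nabla v|^2). \tag{3.5}$$

*Step 1: the upper bound.* Take $\eta=(nd)^{-1/2}$. Then $\alpha_n=2C_0\eta d\to0$ and $\beta_n=\eta(1-\eta)n-\alpha_n\to\infty$. Apply (3.4) to each $\partial_i\phi$ and use (3.5). Lemma 3.1 shows that $C(nj)\le\theta$, provided that

$$j\preceq\theta\big\{\nabla^2v+(\beta_n|\nabla v|^2-\alpha_n)\,\mathrm{Id}\big\}\qquad\text{on }\mathbb R^d. \tag{3.6}$$

Fix $\epsilon>0$ and let $\theta=\rho_n/(1-\rho_n)+\epsilon$. Then $\epsilon\le\theta\le C_0/c_0+\epsilon$ and $\theta\hat O-\hat I\succeq\epsilon c_0\,\mathrm{Id}$. By (A2), there is a $\delta>0$ such that, for large $n$,

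$$\theta\nabla^2v-j\succeq(\epsilon c_0/2)\,\mathrm{Id}\qquad\text{on }\{|x-\hat x|\le\delta\}.$$

As $\alpha_n\to0$, (3.6) holds on this ball for large $n$. Outside it, $|\nabla v|$ is bounded away from zero by (A3). There the term $\beta_n|\nabla v|^2$ dominates all the others uniformly, by (3.5). So (3.6) holds everywhere for large $n$, and Theorem 2.1(a) gives $t(K_n)\le1/(1-\rho_n)+\epsilon$. This proves the first claim and shows that $t(K_n)$ is bounded for large $n$.

The same argument with $\mathrm{Id}$ in place of $j$ gives, for large $n$,

$$\operatorname{Var}_\pi u\le\frac{1+1/c_0}{n}\int|\nabla u|^2d\pi. \tag{3.7}$$

This extends to all $C^1$ functions, by applying it to $M\tanh(u/M)$ and using Fatou's lemma.

*Step 2: concentration.* Use (3.4) with $\eta=1/2$ and a cutoff sequence. Together with (3.5), this gives, for large $n$,

$$\int|\nabla v|^2d\pi\le\frac{4C_0d}{n-4C_0d}\to0.$$

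By (A3), $|X-\hat x|\to0$ in probability. Then (A1) and (A2) imply that

$$\int\big(\|\nabla^2v-\hat O\|^2+\|j-\hat I\|^2\big)\,d\pi\to0. \tag{3.8}$$

*Step 3: the lower bound and the variances.* Assume (A4), and let $U=a^T\nabla V$. By (3.8) and Proposition 3.1, uniformly for bounded $a$,

$$\|U\|^2=n\{a^T\hat Oa+o(1)\},\qquad S(U)=n\{a^T\hat Ia+o(1)\}.$$

Maximizing $S(U)/\|U\|^2$ over unit vectors gives $t(K_n)\ge1/(1-\rho_n)-o(1)$.

Now take $a=\hat O^{-1}w$. The gradient of $U-nw^Tx$ is $n(\nabla^2v-\hat O)a$, so its variance is $o(n)$ by (3.7) and (3.8). The map $g\mapsto\sigma_g$ is a seminorm, and $\sigma_g^2\le2t(K_n)\operatorname{Var}_\pi g$. Therefore

$$n^2\sigma^2_{w^Tx}=\sigma_U^2+o(n)=n\,a^T(\hat O+2\hat I)a+o(n),$$

which is (3.3). □

The right side of (3.3) is increasing in $\hat I_n$. Under these conditions, comparing informations at the mode is thus asymptotically the same as comparing the efficiencies of all linear functions of $x$.

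### 3.3. An application to binary regression

Let $nv_n(x)=\sum_{i=1}^n\ell(b_i^Tx)+\text{constant}$, where $\ell$ is smooth and $\ell''$ is positive and bounded. Let the $Y_i$ be conditionally independent with densities $q_{b_i^Tx}$, where $\{q_\psi:\psi\in\mathbb R\}$ is regular and has bounded Fisher information $\iota(\psi)$.

This covers flat-prior probit and logistic regression, with $b_i$ the signed covariates. The scheme may be that of Albert and Chib (1993), for which $\iota\le1$, or that of Polson et al. (2013), for which $\iota\le1/4$.

**Proposition 3.2.** *Suppose that $d_n/n\to0$, that the modes exist and $|\hat x_n|$ is bounded, and that the smallest eigenvalue of $n^{-1}\sum_ib_ib_i^T$ is bounded away from zero. Suppose also that*

$$\lim_{M\to\infty}\limsup_n\sup_{|a|=1}\frac1n\sum_i(b_i^Ta)^2\,1\{|b_i^Ta|>M\}=0. \tag{3.9}$$

*Then (A1)–(A4) hold for large $n$. In particular, $\|K_n\|-\rho_n\to0$.*

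*Proof.* For a unit vector $a$, give index $i$ the weight $\omega_i=(b_i^Ta)^2/n$. By (3.9), the following hold for large $n$, uniformly in $a$. The total weight is at most a constant $C_1$. Any set containing a sufficiently small fraction of the indices has arbitrarily small weight.

Write $\psi_i=b_i^Tx$ and $\hat\psi_i=b_i^T\hat x$. By Chebyshev's inequality, the fraction of indices with $|\hat\psi_i|>M$ is at most $C_1|\hat x|^2/M^2$. The fraction with $|\psi_i-\hat\psi_i|>\gamma$ is at most $C_1|x-\hat x|^2/\gamma^2$. Now

$$a^T\nabla^2v\,a=\sum_i\omega_i\ell''(\psi_i),\qquad a^Tj\,a=\sum_i\omega_i\iota(\psi_i).$$

Boundedness of $\ell''$ and $\iota$ gives (A1). On compact intervals, both are uniformly continuous and $\ell''$ is bounded away from zero. Discarding the two exceptional sets of indices therefore gives (A2). Condition (A3) follows from (A2) and convexity.

For (A4), fix $\epsilon>0$ and $M$, and let $s_\psi$ be the score of $q_\psi$. For bounded $h$, the function $\psi\mapsto\operatorname{Var}_\psi(s_\psi-h)$ is continuous, by (2.4). At any given point, it can be made less than $\epsilon$ by taking $h$ to be a truncated score. By compactness, there are constants $B$ and $\gamma>0$ with the following property. Whenever $|\hat\psi_i|\le M$, some $h_i$ with $|h_i|\le B$ makes this variance less than $\epsilon$ for all $|\psi-\hat\psi_i|\le\gamma$.

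Put $h_i=0$ for the other indices, and let $h=\sum_i(b_i^Ta)h_i(Y_i)$. By conditional independence,

$$\frac1n\operatorname{Var}(a^Ts-h\,|\,x)\le C_1\epsilon+(\sup\iota)\sum_{|\hat\psi_i|>M}\omega_i+2(\sup\iota+B^2)\sum_{|\psi_i-\hat\psi_i|>\gamma}\omega_i.$$

By Step 2 above, $|X-\hat x|\to0$ in probability. So the expectation of the last sum tends to zero, uniformly in $a$. Now let $M\to\infty$ and $\epsilon\to0$. □

## 4. Quantifying the gain from Haar PX-DA

### 4.1. An information bound

Let a group $G$ act on $\mathsf Y$, as in Hobert and Marchev (2008) and Section 3 of C&H. The Haar PX-DA operator is $K_{\mathrm H}=P^*RP$, where

$$(Rh)(y)=\frac{\int_Gh(gy)\,f_Y(gy)\,\mathrm{Jac}(g,y)\,\varrho(dg)}{\int_Gf_Y(gy)\,\mathrm{Jac}(g,y)\,\varrho(dg)}.$$

Here $\varrho$ is left Haar measure, $\mathrm{Jac}$ is the Jacobian of the action, and the denominator is assumed positive and finite.

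Hobert and Marchev show that $R$ is self-adjoint and idempotent. It fixes every $G$-invariant function. Also, $Rh$ is invariant, because replacing $y$ by $g'y$ multiplies the numerator and denominator by the same factor. So $R$ is the orthogonal projection onto the invariant functions, and (2.2) holds for $K_{\mathrm H}$ with the supremum restricted to bounded invariant $h$.

Suppose that $G$ is a Lie group with a chart $\gamma\mapsto g_\gamma$, where $g_0$ is the identity. Assume that the conditional distribution of $g_\gamma Y$ given $x$ is a regular family in $(x,\gamma)$. Write its information at $(x,0)$ in blocks as $I$, $I_{12}$, $I_{21}$ and $I_{22}$, and assume that $I_{22}$ is invertible. Define

$$I_{\mathrm H}=I-I_{12}I_{22}^{-1}I_{21}.$$

This is the reduction in missing information on which the PX-EM algorithm of Liu et al. (1998) is based.

**Proposition 4.1.** *Under these assumptions, (2.5) holds with $J=I_{\mathrm H}$ for all bounded invariant $h$. Consequently, Theorem 2.1(a), Theorem 3.1 and the first claim of Theorem 3.2 hold for $K_{\mathrm H}$, with $I_{\mathrm H}$ as the information in their hypotheses and conclusions.*

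*Proof.* For invariant $h$, the conditional mean of $h(g_\gamma Y)$ is $u(x)$, whatever the value of $\gamma$. The Cramér–Rao inequality at $(x,0)$, in the direction $(a,-I_{22}^{-1}I_{21}a)$, is exactly (2.5) with $J=I_{\mathrm H}$. The proofs of the results listed use the scheme only through (2.2) and (2.5). □

### 4.2. Regression with Laplace errors

Consider the model in Section 3.4 of C&H, with $n$ observations, coefficients $\beta\in\mathbb R^p$ and scale $\sigma$. The design has full column rank, and the response vector lies outside its column space. Let $r_i(\beta)$ be the residuals, and put

$$F(\beta)=\tfrac12\sum_i|r_i(\beta)|,\qquad T=F(\beta)/\sigma.$$

The posterior is proportional to $\sigma^{-n-1}e^{-T}\,d\beta\,d\sigma$. Hence $T\sim\text{Gamma}(n,1)$ independently of $\beta$, and $\beta$ has density proportional to $F^{-n}$. Given $(\beta,\sigma)$, the latent vector $z\in(0,\infty)^n$ has density proportional to

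$$e^{-A-B}\prod_iz_i^{-3/2},\qquad A=\sum_i\frac{r_i^2z_i}{2\sigma^2},\quad B=\sum_i\frac1{8z_i}.$$

Let $K_{\mathrm H}$ be the Haar PX-DA operator for the group of rescalings of $z$. Let $K_{\mathrm{PX}}$ be the operator of C&H's PX-DA algorithm, whose latent variable is $z/\sigma^2$.

**Proposition 4.2.** *Let $g=\log T$ and $\epsilon=np/(n-p)^2$. For every design and data set as above,*

$$\frac{\sigma_g^2(K_{\mathrm H})}{\operatorname{Var}g}\le\frac{5n-2}{3n-2},\qquad\frac{\sigma_g^2(K_{\mathrm{PX}})}{\operatorname{Var}g}\ge\frac8{1+4\epsilon}-1.$$

*In particular, $\sigma_g^2(K_{\mathrm{PX}})/\sigma_g^2(K_{\mathrm H})\ge21/5-o(1)$ when $n\to\infty$ and $p/n\to0$.*

*Proof.* First fix $\beta$ and let $x=\log\sigma^2$. Up to an additive constant, the logarithm of the integral of $e^{-aA-bB}\prod_iz_i^{-3/2}$ is $-(n/2)\log b-T\sqrt{ab}$. Differentiating twice at $a=b=1$ gives

$$\operatorname{Var}A=\frac T4,\qquad\operatorname{Var}B=\frac n2+\frac T4,\qquad\operatorname{Cov}(A,B)=-\frac T4.$$

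The distributions of $e^{-\gamma}z$ form a smoothly parametrized exponential family in $(x,\gamma)$. Its scores at $\gamma=0$ are $A$ and $B-A$, centered. Thus $I=T/4$, $I_{12}=-T/2$, $I_{22}=n/2+T$, and

$$I_{\mathrm H}=\frac{nT}{4(n+2T)}.$$

Change the parameter to $\xi=T^{2/3}$. This multiplies $I_{\mathrm H}$ by $9/\xi^2$. The density of $\xi$ is proportional to $\xi^{3n/2-1}\exp(-\xi^{3/2})$, so its observed information is $(3T+6n-4)/(4\xi^2)$. The ratio of the two informations is

$$\frac{9nT}{(n+2T)(3T+6n-4)}\le\frac{n}{3n-2}\cdot\frac{9nT}{(n+2T)(T+2n)}\le\frac n{3n-2}=:\theta.$$

Let $h$ be bounded and invariant, and put $u=\mathrm E(h\,|\,\beta,\sigma)$. Apply (2.7) and Proposition 4.1 for each $\beta$, and then average over $\beta$. This gives

$$\mathrm E\operatorname{Var}(u\,|\,\beta)\le\theta\,\mathrm E\operatorname{Var}(h\,|\,\beta,\sigma).$$

Center $g$. Since $g$ is independent of $\beta$, we have $\langle g,u\rangle\le\|g\|\{\mathrm E\operatorname{Var}(u\,|\,\beta)\}^{1/2}$. So (2.2) gives $S(g)\le\theta\|g\|^2$, which is the first inequality.

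For the second, C&H show that $\beta$ and $\sigma^2$ are independent given $\tilde z=z/\sigma^2$, and that $\sigma^2$ is then inverse gamma with shape $n$. Hence $\operatorname{Var}(\log\sigma\,|\,\tilde z)=\|g\|^2/4$, and

$$\mathrm E\operatorname{Var}(g\,|\,\tilde z)\le\tfrac14\|g\|^2+\operatorname{Var}\log F(\beta).$$

For a density on $\mathbb R^p$ proportional to $F^{-n}$, with $F$ positive and convex and $n>p$, Fradelizi et al. (2020) prove that $\operatorname{Var}\log F\le\sum_{i=1}^p(n-i)^{-2}$. Also, $\|g\|^2=\sum_{k\ge n}k^{-2}\ge1/n$. Therefore $\mathrm E\operatorname{Var}(g\,|\,\tilde z)\le(1/4+\epsilon)\|g\|^2$. Taking $u$ proportional to $g$ in (2.1) gives $\|g\|^2+S(g)\ge4\|g\|^2/(1+4\epsilon)$, which is the second inequality. □

*Remark 4.1.* C&H's simulated ratio of 4.35 concerns the function $\sigma^2$, with $n=21$ and $p=2$, so it is not an instance of Proposition 4.2. It is nonetheless close to the value 4.2 that the information calculation yields without using the data.

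## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association*, **88** 669–679.

Arnaudon, M., Bonnefont, M. and Joulin, A. (2018). Intertwinings and generalized Brascamp–Lieb inequalities. *Revista Matemática Iberoamericana*, **34** 1021–1054.

arXiv:2612.42881. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. Preprint.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *The Annals of Statistics*, **52** 869–894.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

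Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, **10** 1028–1052.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22** 366–389.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. In *Proceedings of the 35th Conference on Learning Theory*.

Choi, H. M. and Hobert, J. P. (2016). A comparison theorem for data augmentation algorithms with applications. *Electronic Journal of Statistics*, **10** 308–329.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, **214** 410–427.

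Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, **39** 1–38.

Fradelizi, M., Li, J. and Madiman, M. (2020). Concentration of information content for convex measures. *Electronic Journal of Probability*, **25**, paper 20.

Goyal, A., Deligiannidis, G. and Kantas, N. (2025). Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258.

Gu, A., Shi, B. and Tian, K. (2026). Functional stochastic localization. Preprint.

Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *The Annals of Statistics*, **36** 532–554.

Kamatani, K. (2014). Local consistency of Markov chain Monte Carlo methods. *Annals of the Institute of Statistical Mathematics*, **66** 63–74.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, **104** 1–19.

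Klartag, B. and Ordentlich, O. (2025). The strong data processing inequality under the heat flow. *IEEE Transactions on Information Theory*, **71**.

Lelièvre, T. (2009). A general two-scale criteria for logarithmic Sobolev inequalities. *Journal of Functional Analysis*, **256** 2211–2221.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: The PX-EM algorithm. *Biometrika*, **85** 755–770.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to comparisons of estimators and augmentation schemes. *Biometrika*, **81** 27–40.

Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *Journal of the American Statistical Association*, **94** 1264–1274.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *Journal of the American Statistical Association*, **108** 1339–1349.

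Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *The Annals of Statistics*, **47** 2320–2347.

Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing*, **9** 55–64.

Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association*, **82** 528–550.

van Dyk, D. A. and Meng, X.-L. (2001). The art of data augmentation. *Journal of Computational and Graphical Statistics*, **10** 1–50.
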